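# Contextual Semibandits via Inexact Oracles: Supervised Learning Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate a supervised learner must be before it can be used to explore. Oracle-based algorithms for contextual bandits and semibandits attain $\sqrt T$ regret and are regarded as reductions to supervised learning, but their analyses assume exact optimization. We show that this assumption cannot be relaxed to statistical accuracy. For lists of $L$ out of $K$ items, $N$ policies, and an oracle with normalized optimization error $(\log N/n)^\alpha$ on $n$ examples, $\alpha\in[1/2,1]$, the best regret attainable with polynomially many calls is of order

$$(KT)^{1/(1+\alpha)}(L\log N)^{\alpha/(1+\alpha)}.$$

Thus $\sqrt T$ regret requires the optimization error to be the *square* of the statistical error. Similarly, no efficient black-box reduction to a distribution-free learner with near-optimal excess risk improves on the $T^{2/3}$ regret of uniform exploration. The gap also appears for explicit policy classes with polynomial-time learners, once assuming one-way functions and once unconditionally for statistical query algorithms.

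## 1 Introduction

In a contextual bandit problem, a learner sees a context, takes an action, and observes the reward of that action alone. In the semibandit version, the action is a list of items and each displayed item receives feedback. The goal is to compete with a large class of policies, without assumptions on how rewards depend on contexts.

Since the class is too large to enumerate, the standard approach is to search it with a supervised learning method. Uniform exploration followed by supervised learning gives $T^{2/3}$ regret [17]. Adaptive exploration gives the optimal $\sqrt T$ rate, both for bandits [1, 8] and, as Krishnamurthy, Agarwal and Dudík [16] showed, for semibandits. These results are commonly read as saying that whenever we can learn a policy class well, we can also explore with it optimally.

However, the two approaches ask for different things. Uniform exploration needs a method that *generalizes*, while the $\sqrt T$ analyses need one that *optimizes exactly* on weighted datasets. Practical methods do not optimize exactly, and the experiments in [16] substitute regression for the oracle. In supervised learning this distinction is harmless, because optimizing beyond the statistical error brings no benefit [4]. We ask whether it is harmless for exploration, and find that it is not.

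Our contributions are as follows:

1. We determine the minimax regret as a function of the oracle's accuracy, up to a universal constant (Theorems 1 and 2). An oracle that is accurate to the statistical error yields only $T^{2/3}$ regret. The lower bound holds for i.i.d. data, for $N^{\Omega(1)}$ oracle calls, and for a natural oracle, the Gibbs sampler. The matching algorithm handles arbitrary constraints on the lists.

2. We extend the $T^{2/3}$ lower bound to supervised learners that have near-optimal excess risk on *every* distribution (Theorem 3). Up to logarithmic factors, uniform exploration is therefore an optimal black-box reduction to agnostic supervised learning.

3. We exhibit explicit classes that are learnable in polynomial time at the rate $\sqrt{\log N/n}$, but for which efficient exploration costs $T^{2/3}$ (Theorems 4 and 5). Here the algorithm has a full description of the class.

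All of the separations hold for ordinary contextual bandits with two actions. Table 1 summarizes the black-box results.

| Access to the policy class | Full feedback | Semibandit feedback | Reference |
|---|---|---|---|
| Exact oracle | $L\sqrt{T\log N}$ | $\sqrt{KLT\log N}$ | [16] |
| Optimization error $L\log N/n$ | $L\sqrt{T\log N}$ | $\sqrt{KLT\log N}$ | Thms. 1, 2 |
| Optimization error $L(\log N/n)^\alpha$ | $L\sqrt{T\log N}$ | $(KT)^{\frac1{1+\alpha}}(L\log N)^{\frac\alpha{1+\alpha}}$ | Thms. 1, 2 |
| Optimization error $L\sqrt{\log N/n}$ | $L\sqrt{T\log N}$ | $(KT)^{2/3}(L\log N)^{1/3}$ | Thms. 1, 2 |
| Excess risk $\tilde O(L\sqrt{\log N/n})$ | $L\sqrt{T\log N}$ | $(KT)^{2/3}(L\log N)^{1/3}$ | Thm. 3 |

*Table 1: Regret under different forms of access to the class. The full-feedback bounds follow by retraining on all past data in each round. The first and last rows omit logarithmic factors and assume that items can be explored uniformly.*

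**Related work.** Epoch-Greedy [17] and the Offset Tree [3] work with arbitrary learners, and [3] also lower bounds how classification regret transfers to policy regret on logged data. The adaptive algorithms of [1, 8, 16], and the recent $\sqrt T$ algorithm for adversarial losses of Banihashem and Hajiaghayi [2], assume an exact oracle. When a reward model is realizable, a statistical guarantee for *regression* does suffice for $\sqrt T$ regret [9, 21], and realizable semibandits are treated in [20]. Theorem 3 shows that there is no analogous theorem for agnostic policy learning.

Hazan and Koren [12] prove oracle lower bounds for adversarial online learning. Golowich, Moitra and Rohatgi [10] separate multi-step reinforcement learning from regression under a cryptographic assumption. Our problems have a single step and i.i.d. data. We are not aware of an earlier separation from supervised learning in this setting.

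The closest precursor of our mechanism comes from supervised learning. Diakonikolas et al. [7] show that, for noisy Gaussian halfspaces, efficient statistical query algorithms need a sample size quadratic in the inverse mass of the minority class. Zhang, Wainwright and Jordan [22] prove a related gap for sparse regression. Our instances also hide a rare class, and they charge regret for each label. Using pseudorandomness to raise the sample complexity of efficient learners goes back to Decatur, Goldreich and Ron [6].

## 2 Preliminaries

We use the model of [16] with unit weights. There are $K$ simple actions, and a ranking is a tuple of $L$ distinct simple actions. The class $\Pi$ is an indexed family of $N$ policies, each mapping contexts in $\mathcal X$ to rankings. A ranking is *valid* for $x$ if some policy chooses it.

In round $t$, a pair $(x_t,y_t)$ with $y_t\in[0,1]^K$ is drawn independently from a distribution $\mathcal D$. The algorithm sees $x_t$, chooses a valid ranking $A_t$, observes $y_t(a)$ for $a\in A_t$, and earns their sum. Let

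$$\mathcal R(\pi)=\mathbb E\sum_{a\in\pi(x)}y(a),$$

let $\pi^\star$ maximize $\mathcal R$ over $\Pi$, and write $\mathrm{Reg}(\pi)=\mathcal R(\pi^\star)-\mathcal R(\pi)$. The *regret* of an algorithm is $T\mathcal R(\pi^\star)$ minus its expected total reward.

**Inexact oracles.** A *dataset* is a finitely supported real function $c(x,a)$. The score of a policy is

$$c(\pi)=\sum_x\sum_{a\in\pi(x)}c(x,a).$$

Let $|c|_x$ be the sum of the $L$ largest values of $|c(x,a)|$, and let $\|c\|_p$ be the $\ell_p$ norm of the vector $(|c|_x)_x$.

Fix $\alpha\in[1/2,1]$ and $d\ge1$, and set $p=1/(1-\alpha)\in[2,\infty]$. An *$(\alpha,d)$-oracle* is a possibly randomized procedure that, on every dataset $c$, returns $\hat\pi\in\Pi$ with

$$c(\hat\pi)\ \ge\ \max_{\pi\in\Pi}c(\pi)-\mathrm{tol}(c),\qquad \mathrm{tol}(c)=d^\alpha\|c\|_p. \tag{1}$$

When $c$ is the average of $n$ examples with distinct contexts, the tolerance is at most $L(d/n)^\alpha$. For $\alpha=1/2$ and $d=\ln N$, it is the Hoeffding confidence width of the weighted dataset, up to a constant. Such an oracle has the same worst-case excess risk as exact optimization, namely $O(L\sqrt{\ln N/n})$.

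We merge examples that share a context, since otherwise duplicating the data would make every oracle exact. Accordingly, Section 3 concerns *diffuse* distributions, meaning that $\Pr(x_1=x_2)\le T^{-3}$. Section 4 does not need this convention.

**Example 1.** The *Gibbs oracle* draws a policy with probability proportional to

$$\exp\bigl(2\ln N\cdot c(\pi)/\mathrm{tol}(c)\bigr),$$

or uniformly if $c=0$. The draw violates (1) with probability at most $N\cdot N^{-2}$, and in that case the oracle returns an exact maximizer instead. Apart from this correction, it is the Gibbs posterior of PAC-Bayesian learning, or the exponential mechanism [5, 18]. It depends only on $\Pi$ and treats all policies alike.

**Statistical learners.** A *learner with rate $\xi$* maps any finite sequence of examples $(x_i,y_i)$ to a hypothesis $h$ that chooses valid rankings. The hypothesis may be randomized and need not lie in $\Pi$. For every distribution and every $n$, on $n$ i.i.d. examples it must satisfy

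$$\mathbb E\,\mathcal R(h)\ge\mathcal R(\pi^\star)-L\,\xi(n).$$

**Black-box algorithms.** A black-box algorithm learns about $\Pi$ only through *calls*. A call either submits an arbitrary input to the oracle or learner, or requests the policy with a given index. Each answer is a complete description of the resulting policy or hypothesis. In our lower bounds, the algorithm also knows the context distribution and the valid rankings, and its other computation is unlimited.

## 3 Semibandits with inexact oracles

Define

$$\mathfrak R_\alpha=\min\Bigl\{LT,\ (KT)^{\frac1{1+\alpha}}(Ld)^{\frac\alpha{1+\alpha}}\Bigr\}.$$

Our first result shows that no efficient algorithm improves on this quantity.

**Theorem 1.** *There is a universal constant $C$ for which the following holds. Let $K\ge2L$, $\alpha\in[1/2,1]$, $d\ge\ln N$, $J\ge1$, and $N\ge(JKT)^C$. For every black-box algorithm that makes at most $J$ calls, there are a class of $N$ policies and a diffuse distribution on which the algorithm, given the Gibbs $(\alpha,d)$-oracle, has regret at least $\mathfrak R_\alpha/C$.*

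Some bound on $J$ is necessary, since $N$ calls reveal the whole class. The instance is otherwise benign: $\pi^\star$ is optimal at every context, by a margin of at least $L/4$.

Algorithm 1 attains the bound. For a distribution $Q$ over $\Pi$, let $Q(a\mid x)=\Pr_{\pi\sim Q}(a\in\pi(x))$. We extend scores, rewards and regrets to $Q$ linearly.

The algorithm combines a logarithmic barrier, as in [1, 16], with the implicit exploration estimator of [15, 19], whose use for semibandits was suggested in [16]. The parameter $\mu_e$ is chosen so that the importance weights stay small enough for the oracle.

> **Algorithm 1: Barrier exploration with an inexact oracle**
>
> Set $\beta=256$, $n_e=2^e$, and $\mu_e=\bigl(Ld/(Kn_e)\bigr)^{\alpha/(1+\alpha)}$. Let $Q_0$ be a point mass on the oracle's answer to $c=0$.
>
> For epochs $e=0,1,\dots$, until $T$ rounds have been played:
>
> 1. For $n_e$ rounds, observe $x_t$, draw $\pi\sim Q_e$, play $A_t=\pi(x_t)$, and record
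> $$\hat y_t(a)=\frac{y_t(a)\mathbf 1(a\in A_t)}{Q_e(a\mid x_t)+\mu_e}.$$
> 2. Set $Q\leftarrow Q_e$. If $K\mu_{e+1}\ge L$, go to Step 5.
> 3. Obtain $\hat\pi$ by calling the oracle on
> $$c_Q(x,a)=\frac1{n_e}\sum_{t\text{ in epoch }e}\mathbf 1(x_t=x)\Bigl[\hat y_t(a)+\frac{\beta\mu_{e+1}}{Q(a\mid x)+\mu_{e+1}}\Bigr].$$
> 4. If $c_Q(\hat\pi)-c_Q(Q)>K\mu_{e+1}$, set $Q\leftarrow(1-\gamma)Q+\gamma\mathbf 1_{\hat\pi}$ with $\gamma=K\mu_{e+1}^2/(2\beta L)$, and return to Step 3.
> 5. Set $Q_{e+1}=Q$.

**Theorem 2.** *Let $\alpha\in[1/2,1]$ and $d\ge\ln\max\{N,T,3\}$. For every policy class, every diffuse distribution, and every $(\alpha,d)$-oracle, Algorithm 1 has regret $O(\mathfrak R_\alpha)$ and makes $O(T^2)$ oracle calls.*

The two theorems match up to a universal constant whenever $K\ge2L$ and $N$ exceeds a fixed polynomial in $KT$. Take $d=\ln N$. As $\alpha$ moves from $1$ to $1/2$, the oracle's worst-case excess risk in supervised learning keeps the same order, while the regret moves from $\sqrt T$ to $T^{2/3}$.

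For an exact oracle, diffuseness is not used. Theorem 2 then gives regret $O(\sqrt{KLT\log(NT)})$ under arbitrary constraints on the rankings, which is the bound requested in the first open question of [16].

## 4 Semibandits with statistical learners

We now assume only a generalization guarantee. Suppose that, for each $x$, a known distribution $U_x$ over valid rankings includes every valid simple action with probability at least $L/K$. This holds when all rankings are valid, and also in our lower bound instance.

The classical reduction [17] plays $U_x$ for $m$ rounds. It trains the learner on the vectors

$$\tilde y(a)=\frac LK\cdot\frac{y(a)\mathbf 1(a\in A)}{U_x(a\in A)}\in[0,1],$$

with $\tilde y(a)=0$ for invalid $a$, and then commits to the output. Its regret is at most $Lm+TK\xi(m)$. For $\xi(n)=\tilde O(\sqrt{\ln N/n})$, the best $m$ gives $\tilde O\bigl((KT)^{2/3}(L\ln N)^{1/3}\bigr)$.

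A cleverer reduction might reweight, relabel, duplicate or synthesize examples, and call the learner adaptively. The next theorem shows that none of this helps.

**Theorem 3.** *There is a universal constant $C$ for which the following holds. Let $K\ge2L$, $J\ge1$, and $N\ge(JKT)^C$. For every black-box algorithm that makes at most $J$ calls, there are a class of $N$ policies, a learner for it with rate*

$$\xi(n)=C\sqrt{\ln N\,\ln(Kn)/n},$$

*and a distribution on which the algorithm has regret at least*

$$\tfrac1C\min\bigl\{LT,\ (KT)^{2/3}(L\ln N)^{1/3}\bigr\}.$$

One may wonder whether the gap comes from hiding the class. The next two theorems concern explicit classes with two actions, $0$ and $1$, and $L=1$. For both, Theorem 2 with exhaustive search as the oracle gives regret $O(\sqrt{T\log(NT)})$.

**Theorem 4.** *Assume that one-way functions exist, and fix $\eta>0$. For $T$ ranging over the powers of $8$, there are classes $\Pi_T$ with $\ln N\le T^\eta$, whose policies can be evaluated in time $\mathrm{poly}(T)$, such that:*

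*(a) For uniform contexts and arbitrary rewards, a learner running in time $\mathrm{poly}(T,n)$ has expected excess risk $O(\sqrt{\ln T/n})$ for every $n$.*

*(b) For every bandit algorithm running in time $\mathrm{poly}(T)$ and all large $T$, some distribution with uniform contexts forces regret at least $T^{2/3}/17$.*

The learner in Theorem 4 is specific to the uniform distribution. To allow a distribution-free learner, we use a bandit version of the statistical query model [14].

Contexts are uniform, action $0$ pays $1/2$, and action $1$ pays a random bit $r$. In round $t$, a *statistical query algorithm* chooses the probability $q_t(x)$ of playing action $1$ at each context, and is charged the expected regret of this rule. It does not see individual examples. Instead, after any round $t$ it may submit functions $\psi_1,\dots,\psi_t:\mathcal X\to\mathbb R$ and receive a number within $\sigma/4$ of

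$$\sum_{s\le t}\mathbb E[q_s(x)\psi_s(x)\,r],\qquad\text{where}\quad\sigma^2=\sum_{s\le t}\mathbb E[q_s(x)\psi_s(x)^2].$$

Importance-weighted reward estimates have this form. On our instances, $\sigma/4$ is less than one standard deviation of the corresponding empirical sum.

**Theorem 5.** *Let $b=\lceil\log_2(32T^3)\rceil$, and let $\Pi$ consist of the indicators of linear subspaces of $\mathcal X=\mathbb F_2^b$, so that $\ln N=O(\log^2T)$.*

*(a) There is a distribution-free learner with rate $O(\sqrt{b/n})$ that runs in time $\mathrm{poly}(T,n)$.*

*(b) For every fixed integer $j\ge1$, every statistical query algorithm that makes at most $T^j$ queries has worst-case regret $\Omega(T^{2/3})$.*

## 5 Proof sketches

We outline the two main arguments for $K=2$ and $L=1$. Complete proofs of all five theorems are in the appendices.

**Proof of Theorem 1.** One action is safe. The other is worse, except on a random set of contexts of mass $\theta$ selected by $\pi^\star$. The class contains many other random sets of the same mass. An algorithm that never finds $\pi^\star$ loses about $\theta T$, and each trial of the risky action costs a constant.

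A noisy trial changes the posterior probability that its context belongs to the good set by only $O(\theta)$. After $m$ trials, we can therefore couple $\pi^\star$ with a policy that is independent of the observations and differs from it on an $O(\theta)$ fraction of the tried contexts. On any dataset the algorithm constructs, their scores differ by about $\theta m^\alpha\|c\|_p$. The oracle can overlook this difference until $m\approx d\,\theta^{-1/\alpha}$. Balancing this cost against $\theta T$ gives the bound.

**Proof of Theorem 2.** We maintain a distribution with regret $O(\mu)$ that covers each policy well enough, relative to that policy's own regret. In an epoch of length $n$, the importance weights are at most $1/\mu$ and sum to $O(n)$. Interpolating between these bounds shows that the oracle errs by $O\bigl((d/(n\mu))^\alpha\bigr)$. Our choice of $\mu$ makes this $O(\mu)$, which preserves the invariant.

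## 6 Discussion

We have determined how regret depends on the accuracy of the supervised learning oracle. The $\sqrt T$ guarantees of oracle-based algorithms rely on a precision that worst-case supervised learning does not require, and without it uniform exploration is optimal. The reason is that exploration must detect small groups of contexts from few observations, whereas a learner can meet its worst-case rate while ignoring such groups.

Two questions remain open:

1. Theorem 3 concerns worst-case excess risk. Does an improper learner yield $\sqrt T$ regret if its guarantee improves with the variance of each comparator?
2. Theorem 4 fixes the context distribution, and Theorem 5 restricts the algorithm. Can both restrictions be removed at once under a standard hardness assumption?

## Appendix A: Proof of Theorem 1

### A.1 The instance

Let $k=\lfloor K/L\rfloor-1$, so that $k\ge\max\{1,K/(3L)\}$. Fix disjoint rankings $B_0,\dots,B_k$, and set

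$$m_0=d^{\frac\alpha{1+\alpha}}(kT)^{\frac1{1+\alpha}},\qquad m=\lceil m_0\rceil\le2m_0,\qquad\theta=\min\Bigl\{\frac1{6k},\ \frac{(d/m)^\alpha}{96}\Bigr\}.$$

Contexts are uniform on a set of size $T^3$. The class contains the $k+1$ constant policies and $N'=N-k-1\ge N/2$ independent random policies. Independently at each context, a random policy chooses each of $B_1,\dots,B_k$ with probability $\theta$, and $B_0$ otherwise. We call this law the *prior*. Choose $i^\star$ uniformly among the indices of the random policies, and let $\pi^\star$ be the corresponding policy.

Every item of $B_0$ has $y(a)=1/2$. For $i\ge1$, the items of $B_i$ share one bit. This bit equals $1$ if $\pi^\star(x)=B_i$, and is an independent Bernoulli$(1/4)$ variable otherwise. Unused items have value $0$.

Thus $\pi^\star$ is optimal at every context. Let $\rho_t\in[0,L]$ be the difference between the mean rewards of $\pi^\star(x_t)$ and $A_t$ at $x_t$. The regret is $\mathbb E\sum_t\rho_t$, and it suffices to bound its average over the random instance.

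With probability at least $1/2$, the contexts $x_1,\dots,x_T$ are distinct. Since $\rho_t\ge0$, we fix such a sequence at the cost of a factor of two. Call a round *exploratory* if $A_t\ne B_0$. We stop every run considered below at its $m$th exploratory round, or at round $T$ if there is no such round.

### A.2 The oracle does not reveal the good policy

**Lemma 6.** *Let $w\in\mathbb R_+^m$, and let $Z_1,\dots,Z_m$ be independent Bernoulli variables with means at most $\vartheta$. For every $s>0$, with probability at least $1-e^{-s}$,*

$$\sum_iw_iZ_i\le2(\vartheta m^\alpha+s^\alpha)\|w\|_p.$$

*Proof.* Assume $\|w\|_p=1$. Fewer than $s$ coordinates exceed $s^{-1/p}$, and by Hölder's inequality they sum to at most $s^\alpha$. The other terms have total mean at most $\vartheta\|w\|_1\le\vartheta m^\alpha$. By Lemma 12(a), with the stated probability they sum to at most $2\vartheta m^\alpha+s^{1-1/p}$. ∎

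Define the *reference run* by changing only the answers to calls. A dataset is answered by a Gibbs draw from the indices other than $i^\star$, without the correction step. A request for index $i^\star$ is answered by the constant policy $B_0$.

**Lemma 7.** *The real and reference runs can be coupled so that they differ with probability at most $4J^2N^{-1/1024}$.*

*Proof.* Let $\mathcal F$ be generated by $i^\star$, the policies with other indices, and the entire reference transcript. Let $E$ be the set of contexts of its exploratory rounds, so $|E|\le m$.

*Step 1: an uninformative copy of $\pi^\star$.* The reference transcript depends on $\pi^\star$ only through one bit at each context in $E$. Its likelihood therefore factors over contexts. Given $\mathcal F$, the values $\pi^\star(x)$ are independent, and they follow the prior outside $E$.

Suppose $B_i$ was played at $x\in E$. The posterior probability of $\pi^\star(x)=B_i$ is $0$ or $4\theta/(1+3\theta)$, and the other values keep their prior proportions. So the posterior is within $3\theta$ of the prior in total variation.

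Apply a maximal coupling independently at each context. This gives a policy $\pi^0$ whose conditional law given $\mathcal F$ is the prior. In particular, $\pi^0$ is independent of $\mathcal F$. It equals $\pi^\star$ outside $E$, and given $\mathcal F$ the indicators $Z_x=\mathbf 1(\pi^0(x)\ne\pi^\star(x))$ are independent with means at most $3\theta$.

Each dataset $c$ submitted in the reference run is $\mathcal F$-measurable. Apply Lemma 6 with $s=d/1024$. Both $3\theta m^\alpha$ and $s^\alpha$ are at most $d^\alpha/32$. Hence, with probability at least $1-Je^{-s}$, every submitted dataset satisfies

$$c(\pi^\star)-c(\pi^0)\le2\sum_{x\in E}|c|_xZ_x\le\tfrac14\,\mathrm{tol}(c). \tag{2}$$

For the $j$th reference call and a policy $\pi$, let $w_j(\pi)$ be the probability that an uncorrected Gibbs draw from the full class returns $i^\star$ when that index holds $\pi$. If the call requests an index, let $w_j(\pi)$ indicate whether this index is $i^\star$. Under (2), the unnormalized Gibbs weight of $\pi^\star$ is at most $\sqrt N$ times that of $\pi^0$. Therefore

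$$w_j(\pi^\star)\le\sqrt N\,w_j(\pi^0). \tag{3}$$

*Step 2: the copy is rarely returned.* Consider a *null run*. Index $i^\star$ holds $\pi^0$, datasets are answered by uncorrected Gibbs draws from the full class, and exploratory rounds return independent Bernoulli$((1+3\theta)/4)$ bits. Here $i^\star$ is independent of the class and the transcript. It is therefore returned or requested with probability at most $J/N'$.

The bits in the reference run have the same conditional law given the past, and $\pi^0$ is independent of $\mathcal F$. Also, a Gibbs draw conditioned to avoid $i^\star$ is a Gibbs draw from the other indices. We can thus generate the null run by following the reference run and leaving it at call $j$, by returning or requesting $i^\star$, with probability $w_j(\pi^0)$. It follows that

$$\mathbb E\max_jw_j(\pi^0)\le\mathbb E\Bigl[1-\prod_j\bigl(1-w_j(\pi^0)\bigr)\Bigr]\le\frac J{N'}. \tag{4}$$

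*Step 3: the coupling.* In the same way, the real run follows the reference run, leaving it at call $j$ with probability $w_j(\pi^\star)$ or when the correction step is triggered. Corrections have total probability at most $J/N$. By (2), (3) and (4), the runs differ with probability at most

$$Je^{-s}+\frac JN+\frac{J^2\sqrt N}{N'}\le4J^2N^{-1/1024}.\qquad∎$$

### A.3 Proving the final bound

Let $\tau$ be the last round of the reference run. When this run chooses $A_t$, the context is new, so $\pi^\star(x_t)$ has the prior law given the history.

The conditional mean reward of $\pi^\star$ is then $L(1+k\theta)/2$. That of $B_0$ is $L/2$, and that of any other valid ranking is $L(1+3\theta)/4\le3L/8$. Either $\tau=T$ or $|E|=m$, so

$$\mathbb E\sum_{t\le\tau}\rho_t\ \ge\ \mathbb E\Bigl[\frac{Lk\theta\tau}2+\frac{L|E|}8\Bigr]\ \ge\ \min\Bigl\{\frac{Lk\theta T}2,\frac{Lm}8\Bigr\}\ \ge\ \frac L{384}\min\{T,m_0\}.$$

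The last step uses $kT(d/m_0)^\alpha=m_0$ and $m\le2m_0$.

For a large enough $C$, the probability in Lemma 7 is at most $1/(768T)$. Passing to the real run then loses at most $L/768$, and later rounds contribute nonnegative regret. Finally, $L\min\{T,m_0\}\ge\mathfrak R_\alpha/3$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Write $\epsilon_e=K\mu_e$. Then $\epsilon_0\ge L$ and $\epsilon_{e+1}\le\epsilon_e\le\sqrt2\,\epsilon_{e+1}$. Call a completed epoch $e$ *active* if $\epsilon_{e+1}<L$.

Within an active epoch, abbreviate $n=n_e$, $\mu=\mu_e$ and $\nu=\mu_{e+1}$. Since $\nu<1$ and $2\alpha/(1+\alpha)\le1$, we have

$$Ld/n\le2K\nu^2. \tag{5}$$

Let $\hat{\mathcal R}(\pi)$ be the epoch average of $\sum_{a\in\pi(x_t)}\hat y_t(a)$. Define

$$V_\mu(Q,\pi)=\mathbb E_x\sum_{a\in\pi(x)}\frac{\mu}{Q(a\mid x)+\mu}\in[0,L],$$

and let $\hat V_\mu$ be the same expression averaged over the epoch's contexts. Then

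$$c_Q(\pi)=\hat{\mathcal R}(\pi)+\beta\hat V_\nu(Q,\pi),\qquad c_Q(Q)\le\hat{\mathcal R}(Q)+\beta K\nu. \tag{6}$$

### B.1 Oracle complexity

**Lemma 8.** *An active epoch makes $O(n^2)$ oracle calls.*

*Proof.* Consider the potential

$$F(Q)=\hat{\mathcal R}(Q)+\frac{\beta\nu}n\sum_t\sum_a\ln\bigl(1+Q(a\mid x_t)/\nu\bigr)\in\bigl[0,(1+\beta)L/\nu\bigr].$$

Along the segment from $Q$ to $\mathbf 1_{\hat\pi}$, its initial derivative is $c_Q(\hat\pi)-c_Q(Q)$. Its second derivative is at least $-2\beta L/\nu$, because

$$\sum_a\bigl(\mathbf 1(a\in\hat\pi(x))-Q(a\mid x)\bigr)^2\le2L.$$

We have $\gamma\le1$, and each update increases $F$ by at least

$$\gamma K\nu-\gamma^2\beta L/\nu=K^2\nu^3/(4\beta L).$$

There are thus $O\bigl((L/(K\nu^2))^2\bigr)$ updates, which is $O(n^2)$ by (5). ∎

### B.2 Estimation and optimization errors

Let $Y_t=\sum_a\hat y_t(a)$.

**Lemma 9.** *With probability at least $1-5/T$, all contexts are distinct and the following hold in every active epoch, for all $\pi$ and all $Q$:*

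$$|\hat{\mathcal R}(\pi)-\mathcal R(\pi)|\le2V_\mu(Q_e,\pi)+8\epsilon_e, \tag{7}$$

$$\textstyle\sum_tY_t\le10nK, \tag{8}$$

$$V_\nu(Q,\pi)\le4\hat V_\nu(Q,\pi)+24\epsilon_{e+1}. \tag{9}$$

*Proof.* Given the earlier epochs, the rounds of an epoch are i.i.d.

For (7), let $X=\sum_{a\in\pi(x)}\hat y(a)\in[0,L/\mu]$ and $V=V_\mu(Q_e,\pi)$. We have $0\le\mathcal R(\pi)-\mathbb EX\le V$, and Cauchy–Schwarz gives $\mathbb EX^2\le LV/\mu$. Lemma 12(c) with $\ell=4d$ bounds $|\hat{\mathcal R}(\pi)-\mathbb EX|$ by $V+4Ld/(\mu n)$. By (5), this is at most $V+8\epsilon_e$. The failure probability over all policies is at most $2Ne^{-4d}$.

For (8), note that $0\le Y_t\le L/\mu$ and $\mathbb EY_t\le K$. Lemma 12(a) and (5) give $\sum_tY_t\le2nK+4dL/\mu\le10nK$, except with probability $e^{-4d}$.

For (9), we use the sparsification idea of [8]. Let $s=\lceil1/\nu\rceil$. Apply Lemma 12(b), with $\ell=(s+4)d\le6d/\nu$, to every $\pi$ and every empirical distribution $\tilde Q$ of $s$ policies. Except with probability $N^{s+1}e^{-\ell}\le e^{-3d}$, all these pairs satisfy

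$$V_\nu(\tilde Q,\pi)\le2\hat V_\nu(\tilde Q,\pi)+24K\nu. \tag{10}$$

Now let $\tilde Q$ consist of $s$ independent draws from an arbitrary $Q$. For fixed $x$ and $a$, put $u=\tilde Q(a\mid x)+\nu$ and $v=\mathbb Eu$. Then $u\ge\nu$ and $\mathrm{Var}(u)\le v/s$, so

$$\frac1v\le\mathbb E\frac1u=\frac1v+\mathbb E\frac{(u-v)^2}{v^2u}\le\frac1v\Bigl(1+\frac1{s\nu}\Bigr)\le\frac2v.$$

Averaging (10) over $\tilde Q$ gives (9).

Each epoch fails with probability at most $4e^{-3d}\le4/T^3$, and a context repeats with probability at most $1/T$. A union bound finishes the proof. ∎

**Lemma 10.** *On the event of Lemma 9, every active epoch satisfies $\mathrm{tol}(c_Q)\le(4+2\beta)\epsilon_e$ for all $Q$.*

*Proof.* The contexts are distinct, so $|c_Q|_{x_t}\le(Y_t+\beta L)/n$. Using $\|Y\|_p\le\|Y\|_\infty^\alpha\|Y\|_1^{1-\alpha}$ and (8),

$$\mathrm{tol}(c_Q)\le\frac{d^\alpha}n\Bigl(\frac L\mu\Bigr)^\alpha(10nK)^{1-\alpha}+\beta L\Bigl(\frac dn\Bigr)^\alpha.$$

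By definition, $(Ld/(Kn))^\alpha=\mu^{1+\alpha}$. The first term therefore equals $10^{1-\alpha}K\mu\le4\epsilon_e$. Since $L\le K$ and $\mu\le\sqrt2$, the second is at most $\beta K\mu^{1+\alpha}\le2\beta\epsilon_e$. ∎

### B.3 Proving the final bound

**Lemma 11.** *On the event of Lemma 9, for every epoch $e$ and every policy $\pi$,*

$$\mathrm{Reg}(Q_e)\le10^4\epsilon_e,\qquad V_{\mu_e}(Q_e,\pi)\le\frac{\mathrm{Reg}(\pi)+10^4\epsilon_e}{32}.$$

*Proof.* Both claims are immediate when $\epsilon_e\ge L$, which includes $e=0$. Suppose they hold for an active epoch $e$, and write $Q=Q_{e+1}$. By (7),

$$|\hat{\mathcal R}(\pi)-\mathcal R(\pi)|\le\tfrac1{16}\mathrm{Reg}(\pi)+633\epsilon_e.$$

By averaging, the same bound holds for $Q$. The stopping rule, (1), (6) and Lemma 10 give, for all $\pi$,

$$\hat{\mathcal R}(\pi)+\beta\hat V_\nu(Q,\pi)\le\hat{\mathcal R}(Q)+(3\beta+5)\epsilon_e.$$

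Combining these bounds, and using $2039\epsilon_e\le3000\epsilon_{e+1}$, yields

$$256\,\hat V_\nu(Q,\pi)+\tfrac{15}{16}\mathrm{Reg}(Q)\le\tfrac{17}{16}\mathrm{Reg}(\pi)+3000\,\epsilon_{e+1}.$$

Taking $\pi=\pi^\star$ gives $\mathrm{Reg}(Q)\le3200\epsilon_{e+1}$. For general $\pi$, (9) gives $V_\nu(Q,\pi)\le\mathrm{Reg}(\pi)/32+71\epsilon_{e+1}$. ∎

The regret is therefore at most $5L+10^4\sum_en_e\epsilon_e$. The terms

$$n_e\epsilon_e=(Kn_e)^{\frac1{1+\alpha}}(Ld)^{\frac\alpha{1+\alpha}}$$

grow by a factor of at least $\sqrt2$ per epoch, and $n_e\le T$. The regret is also at most $LT$, so it is $O(\mathfrak R_\alpha)$. Lemma 8 bounds the number of calls. ∎

## Appendix C: Proof of Theorem 3

For the classes of Appendix A, we build a distribution-free learner from one call to any $(1/2,\ln N)$-oracle. An algorithm that calls this learner is then an algorithm that calls the oracle, and Theorem 1 applies.

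The difficulty is that repeated contexts inflate the oracle's tolerance. We truncate their contribution, and afterwards correct the oracle's answer at those contexts.

**The learner.** Identify $B_i$ with $i$, and divide all rewards by $L$, so that each valid ranking has reward in $[0,1]$. Given $n$ examples, let $n_x$ count those with context $x$, and let $S(x,i)$ be the total reward of $B_i$ on them. Let $\hat\imath(x)$ maximize $S(x,\cdot)$, and define

$$g(x,i)=S(x,\hat\imath(x))-S(x,i),\qquad\ell=\ln(4Kn^4),\qquad\lambda=9\sqrt\ell.$$

Obtain $\hat\pi$ by calling the oracle on

$$c(x,a)=-\tfrac1L\min\{g(x,i),\lambda\sqrt{n_x}\}\qquad(a\in B_i),$$

with value zero on unused items. Call $x$ *corrected* if $g(x,\hat\pi(x))>\lambda\sqrt{n_x}$. Output $h(x)=\hat\imath(x)$ at corrected contexts, and $h(x)=\hat\pi(x)$ elsewhere.

**Concentration at corrected contexts.** Let $p_x$ be the probability of $x$, and call $x$ heavy if $p_x\ge n^{-3}$. With probability at least $1-1/n$, only heavy contexts repeat.

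There are at most $n^3$ heavy contexts. By Lemma 12(d) and a union bound, with probability at least $1-1/n$, each $n_x$ and $S(x,i)$ at a heavy context is within $\sqrt{2np_x\ell}+\ell$ of its mean. Assume both events.

A corrected context has $n_x>\lambda^2$, because $g\le n_x$. It is therefore heavy. The bound on $n_x$ gives $np_x\le2n_x+4\ell\le6n_x$. Hence each $S(x,i)$ is within $(\sqrt{12}+1)\sqrt{n_x\ell}\le\lambda\sqrt{n_x}/2$ of its mean.

**Excess risk.** Write $g(\pi)=\sum_xg(x,\pi(x))$ and $S(\pi)=\sum_xS(x,\pi(x))$. Summing over the corrected contexts,

$$n\bigl(\mathcal R(h)-\mathcal R(\hat\pi)\bigr)\ge\sum_x\bigl(g(x,\hat\pi(x))-\lambda\sqrt{n_x}\bigr)_+=g(\hat\pi)+c(\hat\pi).$$

Since $\|c\|_2\le\lambda\sqrt n$, guarantee (1) gives

$$c(\hat\pi)\ge c(\pi^\star)-\lambda\sqrt{n\ln N}\ge-g(\pi^\star)-\lambda\sqrt{n\ln N}.$$

Also $g(\hat\pi)-g(\pi^\star)=S(\pi^\star)-S(\hat\pi)$. Therefore

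$$\mathcal R(\pi^\star)-\mathcal R(h)\le\lambda\sqrt{\frac{\ln N}n}+2\max_{\pi\in\Pi}\Bigl|\frac{S(\pi)}n-\mathcal R(\pi)\Bigr|.$$

By Hoeffding's maximal inequality, the last term has mean at most $\sqrt{2\ln(2N)/n}$. The excluded events contribute at most $2/n$. This gives the stated rate. ∎

## Appendix D: Proof of Theorem 4

Let $k=T^{1/3}$ and $\mathcal X=[k]\times[k]$. For $f:[k]\to[k]$, define $\pi_f(u,v)=\mathbf 1(f(u)=v)$.

If one-way functions exist, there are pseudorandom generators with any polynomial stretch [11]. That is, their outputs are computable in polynomial time, and no polynomial-time test distinguishes them from uniform strings with non-negligible advantage. Take such a generator with a seed of $\lfloor T^\eta\rfloor$ bits, and read its output as a table for $f$. Let $\Pi_T$ contain $\pi_f$ for every seed.

**Part (a).** The learner maximizes empirical reward over *all* $k^k$ functions $f$, which it can do one row $u$ at a time.

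Up to a term independent of $f$, the reward of $\pi_f$ is $(y(1)-y(0))\pi_f(x)$. This variable lies in $[-1,1]$ and has second moment at most $1/k$. Bernstein's inequality and a union bound give expected excess risk

$$O\Bigl(\sqrt{\frac{\ln k}n}+\frac{k\ln k}n\Bigr).$$

For $n\ge k^2\ln k$, the first term dominates. For smaller $n$, any two of these policies differ in value by at most $2/k\le2\sqrt{\ln k/n}$.

**Part (b).** Let action $0$ pay $1/2$, and let action $1$ pay $\pi_f(x)$. Each disagreement with $\pi_f$ costs $1/2$. First take $f$ uniformly random, with $k\ge16$.

Fix a row $u$. Condition on the contexts, the algorithm's randomness, and the other values of $f$. Consider the run in which action $1$ pays zero throughout row $u$. Let $H$ contain the first $k/2$ distinct cells of this row at which that run plays action $1$, or all such cells if there are fewer.

With probability at least $1/2$, the cell $(u,f(u))$ is not in $H$. In that case the real run either plays action $1$ at $k/2$ wrong cells of the row, or never plays it at $(u,f(u))$.

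The number of visits to $(u,f(u))$ is binomial with mean $k$. By Chebyshev's inequality, it is at least $k/2$ with probability at least $3/4$. So with probability at least $1/4$, the row contributes regret at least $k/4$. Summing over rows gives expected regret at least $k^2/16$.

Given the table of $f$, one can simulate the algorithm and count its disagreements with $\pi_f$ in polynomial time. The count is at most $T$, so its mean changes negligibly when $f$ comes from the generator. For large $T$, some seed therefore forces regret at least $k^2/17$. ∎

## Appendix E: Proof of Theorem 5

For $z\in\mathbb F_2^b$, let $\chi_z(x)=(-1)^{z\cdot x}$, and let $\hat f(z)=\mathbb E[f\chi_z]$ under the uniform distribution. A subspace $V$ of density $\mu$ satisfies

$$\mathbf 1_V=\mu\sum_{z\in V^\perp}\chi_z,\qquad|V^\perp|=1/\mu. \tag{11}$$

**Part (a).** We use a convex relaxation in the style of [13]. By (11), every policy lies in $\mathcal B=\{f:\sum_z|\hat f(z)|\le1\}$.

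Put $\Delta=y(1)-y(0)$. Define $\phi(\Delta,u)=\Delta\min\{u,1\}$ if $\Delta\ge0$, and $\phi(\Delta,u)=\Delta\max\{u,0\}$ otherwise. This function is concave and $1$-Lipschitz in $u$. It is at most $\Delta\cdot\mathrm{clip}_{[0,1]}(u)$, with equality on $[0,1]$.

Maximize the empirical mean of $\phi(\Delta,f(x))$ over $\mathcal B$, and play action $1$ with probability $\mathrm{clip}_{[0,1]}(f(x))$. This is a linear program of size $\mathrm{poly}(2^b,n)$. The set $\mathcal B$ is the convex hull of $2^{b+1}$ functions bounded by one. By symmetrization, contraction and the finite-class maximal inequality, the expected uniform deviation of the objective is $O(\sqrt{b/n})$ under every distribution. The claim follows.

**Part (b).** Assume $T\ge16^3$. Choose a power of two $\mu\in(T^{-1/3}/2,\,T^{-1/3}]$, and set $m=4^{-j-1}/\mu^2$. Let $V$ be a uniformly random subspace of density $\mu$, and let

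$$\mathbb E[r\mid x]=\tfrac14+\tfrac12\mathbf 1_V(x).$$

For a query, put $f=\sum_sq_s\psi_s$. We answer $\frac14\mathbb Ef$ whenever this is allowed, and give the exact value otherwise.

Fix the algorithm's randomness, and consider the run in which every answer is $\frac14\mathbb Ef$. This run does not depend on $V$. Put $W_t=\sum_{s\le t}q_s$. Let $\tau$ be the first round with $\mathbb EW_\tau>m$, or $T$ if there is none.

Consider a query made after a round $t<\tau$. By Cauchy–Schwarz, $f^2\le W_t\sum_sq_s\psi_s^2$. Hence

$$\mathbb E|f|\le\sigma\sqrt m,\qquad\mathbb Ef^2\le T\sigma^2.$$

Call $z$ *large* if $|\hat f(z)|>\sigma/4$. By Parseval's identity, there are at most $16T$ large vectors. Any $j$ fixed linearly independent vectors lie in $V^\perp$ with probability at most $(\mu2^b)^{-j}$. So $V^\perp$ contains $j$ independent large vectors with probability at most

$$\bigl(16T/(\mu2^b)\bigr)^j\le(2T)^{-j}.$$

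Otherwise it contains at most $2^{j-1}$ large vectors, and (11) gives

$$|\mathbb E[f\mathbf 1_V]|\le\sigma/4+\mu\,2^{j-1}\sigma\sqrt m=\sigma/2.$$

The exact value of the query is $\frac14\mathbb Ef+\frac12\mathbb E[f\mathbf 1_V]$, so our answer is allowed. By a union bound over the queries, with probability at least $1/2$ the real run agrees with the fixed run through round $\tau$.

Each nonzero context lies in $V$ with probability at most $\mu\le1/16$. By Markov's inequality, with probability at least $3/4$,

$$\mathbb E[W_\tau\mathbf 1_V]\le4\mu\,\mathbb EW_\tau+4T2^{-b}\le\tfrac14\mathbb EW_\tau+1.$$

Both events hold with probability at least $1/4$. On them, the regret through round $\tau$ equals

$$\tfrac14\bigl(\mathbb EW_\tau+\mu\tau-2\,\mathbb E[W_\tau\mathbf 1_V]\bigr)\ge\tfrac18\min\{m,\mu T\}-1\ge\tfrac18\,4^{-j-1}T^{2/3}-1.$$

Regret is nonnegative in every round, so averaging over $V$ and the algorithm's randomness completes the proof. ∎

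## Appendix F: Deviation Bounds

We use the following standard inequalities.

**Lemma 12.** *Let $X_1,\dots,X_n\in[0,M]$ be independent. Put $S=\sum_iX_i$ and $v=\sum_i\mathbb EX_i^2$. For $\ell>0$, each of the following holds with probability at least $1-e^{-\ell}$, separately for each choice of sign:*

*(a) $S\le2\,\mathbb ES+M\ell$.*

*(b) $\mathbb ES\le2S+2M\ell$.*

*(c) $\pm(S-\mathbb ES)\le v/M+M\ell$.*

*(d) $\pm(S-\mathbb ES)\le\sqrt{2v\ell}+M\ell$.*

Parts (a) to (c) are Chernoff bounds with parameter $1/M$. They use, respectively, $e^u\le1+2u$ on $[0,1]$, $e^{-u}\le1-u/2$ on $[0,1]$, and $e^u\le1+u+u^2$ on $[-1,1]$. Part (d) is Bernstein's inequality.
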